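# Learning Open Signal Flow Graphs with One Query per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomised algorithm that learns any signal flow graph, open or closed, from membership queries and equivalence queries without counterexamples. Suppose that the graph has $p$ inputs and $q$ outputs and needs $n$ registers. Over a large field, the algorithm reads at most $pq+(p+q+1)n$ output values with high probability. Over any field it reads at most $4q$ more in expectation. The first bound is exactly optimal for algebraic learners over infinite fields, whereas deterministic learners need more than $pqn$ queries. For closed graphs over the reals or an algebraically closed field, we also find the exact deterministic trade-off between the two kinds of query.

## 1. Introduction

A *signal flow graph* (SFG) is a circuit of adders, copiers, multipliers and registers, possibly with feedback, that transforms streams over a field. These circuits describe the linear time-invariant systems of control theory. We ask how many observations are needed to reconstruct one that is hidden in a black box.

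Piotrovskaya, Lobski and Zanasi (2024) studied this problem in the framework of Angluin (1987) for *closed* graphs (cSFGs), which have no inputs and one output. Their learner may ask for single output values (*membership queries*). It may also propose a graph, which is accepted or rejected without a counterexample (*equivalence queries*). It learns a cSFG that needs $n$ registers with $O(n)$ queries and $O(n^4)$ operations. A variant uses $O(\log n)$ equivalence queries and $O(n^3\log n)$ operations. They left the learning of arbitrary SFGs open.

Classical results go part of the way. The Berlekamp–Massey algorithm (Massey, 1969) recovers a cSFG from $2n$ values. Realisation theory (Ho and Kalman, 1966) handles $p$ inputs and $q$ outputs, but reads on the order of $pqn$ values in the worst case. So does the shortest-experiment method of Camlibel, van Waarde and Rapisarda (2024).

To see where this cost comes from, consider a graph in which one unknown input is joined to one unknown output by a chain of registers of unknown length $n$. Trying each input, output and delay takes about $pqn$ queries. Yet the behaviours of graphs with $n$ registers have only
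$$N(n)=pq+(p+q+1)n$$
free parameters.

We show that one query per parameter suffices for every graph. The learner is given no bound on $n$, and the registers may have arbitrary initial values. Our results are as follows.

1. **All SFGs.** Over a large field, $N(n)$ membership queries, $n$ equivalence queries and $O(nN(n))$ field operations suffice with high probability. Over any field, $N(n)+4q$ membership queries suffice in expectation. The returned graph is always correct and has the fewest possible registers (Theorems 8 and 9, Corollary 10).
2. **Optimality.** Over an infinite field, $N(n)$ cannot be lowered even by one for algebraic learners. Over a finite field it can be lowered only by about the logarithm of the number of equivalence queries (Theorem 11). Deterministic learners need more than $pqn$ queries (Theorem 12). For $p=q=n$, randomness thus reduces the count from more than $n^3$ to $3n^2+O(n)$.
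3. **Closed graphs.** Over $\mathbb R$ or an algebraically closed field, we determine the exact number of equivalence queries that a deterministic learner needs for each strictly increasing budget $M(n)\ge 2n$ of membership queries. Counting both kinds together, $2n+\sqrt{8n+1}$ queries suffice, and the constant $8$ is optimal (Theorem 14).

The saving comes from indexing the columns of the observation table by the successive steps of one random run. Each new row is then a shift of an old row, up to a correction that costs $p+1$ queries however long the row is. That a single run can span the state space in $n$ steps is the idea of Hautus's (1977) proof of Heymann's lemma. We prove a randomised form of it that holds over every field.

## 2. Preliminaries

This section collects standard facts about signal flow graphs and rational streams, and fixes the query model. Throughout, $k$ is a field, $p\ge0$ and $q\ge1$. We write $e_1,e_2,\dots$ for the standard basis vectors.

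### 2.1. Signal Flow Graphs

An SFG is a finite directed graph with $p$ designated inputs and $q$ designated outputs. Its other vertices are adders, copiers, multipliers by elements of $k$, and registers with initial values in $k$. Every cycle must contain a register. At each step, a register emits its content and stores the incoming value. We allow an adder with no incoming edge (the constant $0$) and a copier with no outgoing edge.

The *behaviour* of an SFG is the map from input streams $(u_t)_{t\ge0}$ in $k^p$ to output streams $(y_t)_{t\ge0}$ in $k^q$. Two SFGs are *equivalent* if they have the same behaviour. The *order* of an SFG, or of its behaviour, is the least number of registers in an equivalent SFG.

A *system* of dimension $n$ is a tuple $(A,B,C,D,x_0)$ with $x_0\in k^n$, whose behaviour is given by
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t .$$
We write $C_i$ for row $i$ of $C$.

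**Lemma 1.** SFGs with $n$ registers and systems of dimension $n$ have the same behaviours. If the dimension of a system equals its order, then no proper $A$-invariant subspace contains both $x_0$ and $\operatorname{im}B$.

*Proof.* Cutting an SFG at its registers leaves an acyclic graph, which computes a linear map $(x_t,u_t)\mapsto(x_{t+1},y_t)$. Conversely, given a system, take one register per coordinate. Put a copier after each register and input, an adder before each register and output, and one multiplier for each non-zero matrix entry.

For the second claim, all states stay in any such subspace. Restricting to a proper one would give a smaller equivalent system. ∎

### 2.2. Rational Streams

The behaviour of a cSFG is a single stream $\sigma$, called *rational*. We identify it with the series $\sum_t\sigma_tz^{-t-1}$.

**Lemma 2 (Kronecker; see Berstel and Reutenauer, 1988).** A stream has order at most $n$ if and only if it equals $P/Q$ for some polynomials with $Q$ monic of degree $n$ and $\deg P<n$. Given such a representation, the following are equivalent:

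- the order is exactly $n$;
- $P$ and $Q$ are coprime;
- the Hankel matrix $(\sigma_{a+b})_{0\le a,b<n}$ is invertible.

### 2.3. Queries

The learner knows $k$, $p$ and $q$, and may ask two kinds of question about a hidden *target* SFG.

- A *membership query* names an input stream, one output $i$ and one time $t$. The answer is the single field element $y_{t,i}$ that the target produces, starting from its initial register values.
- An *equivalence query* names an SFG. The answer is "yes" if it is equivalent to the target, and "no" otherwise.

The learner stops exactly when it receives "yes". For cSFGs this is the model of Piotrovskaya et al. (2024).

## 3. The Learning Algorithm

Fix a target of order $n$, and a system $(A,B,C,D,x_0)$ of dimension $n$ with the same behaviour. The algorithm has two parameters. The first is a finite set $\Gamma\subseteq k$ with $\gamma\ge2$ elements. The second is a *schedule* of integers $0\le m_1<m_2<\cdots$, which says when to ask equivalence queries.

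We first define the states that index the columns of the table. Suppose $p\ge1$. Draw $u_0$ uniformly from $\Gamma^p\setminus\{0\}$ and $u_1,u_2,\dots$ uniformly from $\Gamma^p$, independently and as they are needed. Let $x_t$ and $y_t$ be the resulting states and outputs.

Put $f_p=u_0$, and complete it to a basis $f_1,\dots,f_p$ of $k^p$ using standard basis vectors. Write
$$u_t=\sum_{l=1}^p a_{t,l}f_l,\qquad \alpha_t=\sum_{l=1}^p a_{t,l}.$$
For $1\le l\le p$ and $t\ge1$, define
$$g_0=x_0,\qquad g_l=Ax_0+Bf_l,\qquad d_l=Cx_0+Df_l,$$
$$v_t=x_t-\alpha_tx_0,\qquad w_t=(-\alpha_{t+1},a_{t,1},\dots,a_{t,p})^{\mathsf T}.$$
The term $-\alpha_tx_0$ lets us work with the $d_l$ without spending queries on separating $Cx_0$ from $D$.

If $p=0$, put instead $g_0=x_0$, $v_t=A^{t-1}x_0$ and $w_t=0$. In both cases, let $G$ be the matrix with columns $g_0,\dots,g_p$. The learner knows the $w_t$, but not $G$ or the $v_t$.

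**Lemma 3.** For $t\ge1$,
$$v_{t+1}=Av_t+Gw_t. \tag{1}$$
The vector $v_1-g_p$ is a known linear combination of $g_0,\dots,g_{p-1}$. The vectors $d_1,\dots,d_p$ can be found with $pq$ membership queries. After that, each value $C_iv_t$, and each value $C_iA^sg_l$ with $l<p$, costs one query.

*Proof.* For $p=0$ we have $v_1=g_0$ and $C_iv_t=y_{t-1,i}$, and the claims are immediate.

Let $p\ge1$. Substituting $Bf_l=g_l-Ax_0$ and $Df_l=d_l-Cx_0$ gives
$$x_{t+1}=Av_t+\sum_l a_{t,l}g_l,\qquad y_t=Cv_t+\sum_l a_{t,l}d_l .$$
The first equation implies (1), and the second gives $C_iv_t$ from $y_{t,i}$. Also $v_1=g_p-\alpha_1g_0$.

Next, $d_l$ is the output at time $0$ on any input starting with $f_l$. The value $C_iA^sg_0$ is output $i$ at time $s$ on the zero input. For $l\ge1$, the value $C_iA^sg_l$ is output $i$ at time $s+1$ on the input $(f_l,0,0,\dots)$. ∎

A *test* is a pair $\rho=(i,s)$ with $1\le i\le q$ and $s\ge0$. It acts on states by $\rho x=C_iA^sx$. Its *derivative* is the test $\rho'=(i,s+1)$. By (1),
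$$\rho'v_t=\rho v_{t+1}-\rho Gw_t. \tag{2}$$

**Definition 4 (Observation table).** An *observation table* consists of an integer $m\ge0$ and a set of tests $S=\{(i,s):s<\nu_i\}$, for some $\nu_1,\dots,\nu_q\ge0$. Its *frontier* is $F=\{(i,\nu_i):1\le i\le q\}$, and its rows are
$$\mathtt{row}(\rho)=(\rho v_1,\dots,\rho v_m)\in k^m .$$
The table is *filled* if the learner knows $\mathtt{row}(\rho)$ for all $\rho\in S\cup F$, and also $\rho G$ and $\rho v_{m+1}$ for all $\rho\in S$.

**Definition 5 (Closedness, coefficient function).** Suppose that the rows of $S$ are linearly independent. The table is *closed* if their span contains the rows of $F$. In that case, for $\rho\in S\cup F$, let $\mathtt{cs}(\rho)\in k^S$ be the unique vector with
$$\mathtt{row}(\rho)=\sum_{\tau\in S}\mathtt{cs}(\rho)_\tau\,\mathtt{row}(\tau).$$

The table grows by two operations. An *extension* increases $m$ by one. A *promotion* of $\rho\in F$, allowed when $m\ge1$, moves $\rho$ into $S$, so that $\rho'$ joins the frontier.

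**Lemma 6.** A filled table can be filled again with $q$ membership queries after an extension, and with $p+1$ membership queries after a promotion.

*Proof.* Let $\rho=(i,s)\in F$. Iterating (1) gives
$$\rho v_t=C_iv_{t+s}-\sum_{r=0}^{s-1}C_iA^{s-1-r}G\,w_{t+r}. \tag{3}$$
The tests $(i,s-1-r)$ lie in $S$, so the sum is known. By Lemma 3, $\rho v_t$ therefore costs one query.

To extend from $m$ to $m+1$, obtain $\rho v_{m+1}$ in this way for the $q$ frontier tests. For $\rho\in S$ we have $\rho'\in S\cup F$, so (2) then gives $\rho v_{m+2}$ without a query.

To promote $\rho$, query $\rho v_{m+1}$ and $\rho g_0,\dots,\rho g_{p-1}$. Since $\rho v_1$ is known, Lemma 3 gives $\rho g_p$. Equation (2) now gives the whole of $\mathtt{row}(\rho')$. ∎

A filled closed table defines a *hypothesis* system on $k^S$. Write $\hat g_l=(\rho g_l)_{\rho\in S}$. Then:

- row $\rho$ of $\hat A$ is $\mathtt{cs}(\rho')$;
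- row $i$ of $\hat C$ is $\mathtt{cs}((i,0))$;
- the initial state is $\hat x_0=\hat g_0$;
- $\hat Bf_l=\hat g_l-\hat A\hat g_0$ and $\hat Df_l=d_l-\hat C\hat g_0$ for $1\le l\le p$.

Lemma 1 turns this system into an SFG with $|S|$ registers.

**Algorithm 1: Learning an SFG over $k$**

```
1  if p ≥ 1, draw u_0, choose f_1,…,f_p and query d_1,…,d_p
2  S ← ∅;  m ← 0
3  for j = 1, 2, … do
4      while m < m_j do
5          extend the table
6          while some ρ ∈ F has row(ρ) outside the span of the rows of S do
7              promote ρ
8      construct the hypothesis
9      if the equivalence query on the hypothesis is answered "yes" then
10         return the hypothesis
```

The initial table is filled and closed. All membership queries concern just $p+1$ input streams: for $p\ge1$, these are the random stream, the zero stream and $p-1$ impulses. For $p=0$ the algorithm is deterministic.

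### 3.1. Correctness

The hypothesis will be correct as soon as $v_1,\dots,v_m$ span the state space. We first show that this happens almost as early as the dimension allows.

**Lemma 7.** Let $n+X$ be the least $m$ such that $v_1,\dots,v_m$ span $k^n$. Then $X\ge0$ and $\mathbb E X\le4/(\gamma-1)$. If $p=0$, then $X=0$.

*Proof.* Clearly $X\ge0$. Let $V_t=\operatorname{span}(x_0,\dots,x_t)$. We claim that
$$V_t\ne k^n\quad\Longrightarrow\quad Ax_t+\operatorname{im}B\not\subseteq V_t. \tag{4}$$
Otherwise $V_t$ contains $Ax_t$ and $\operatorname{im}B$, and hence also $Ax_s=x_{s+1}-Bu_s$ for every $s<t$. It is then $A$-invariant, contradicting Lemma 1.

For $p=0$, Lemma 1 gives $x_0\ne0$ unless $n=0$, and (4) shows that $x_0,\dots,x_{n-1}$ is a basis. Thus $X=0$.

Let $p\ge1$. An affine subspace of $k^p$ of codimension $\beta$ contains at most $\gamma^{p-\beta}$ points of $\Gamma^p$, because some $p-\beta$ coordinates determine the others.

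Call step $t$ a *stall* if $V_t\ne k^n$ and $x_{t+1}\in V_t$. Call it *risky* if $V_t\ne k^n$ and $Ax_t\in V_t+\operatorname{im}B$. Only risky steps can be stalls. Put
$$\beta_t=\dim\big((V_t+\operatorname{im}B)/V_t\big),$$
which is non-increasing in $t$. Both $\beta_t$ and riskiness depend only on $u_0,\dots,u_{t-1}$.

At a risky step, $\beta_t\ge1$ by (4), and the inputs $u_t$ that cause a stall form an affine subspace of codimension $\beta_t$. For $t\ge1$, the conditional probability of a stall is therefore at most $\gamma^{-\beta_t}$. If a risky step is not a stall, then $x_{t+1}\in(V_t+\operatorname{im}B)\setminus V_t$, so $\beta_{t+1}=\beta_t-1$.

Consequently, for each $\beta\ge1$, the probability of at least $s$ stalls with $t\ge1$ and $\beta_t=\beta$ is at most $\gamma^{-\beta s}$. Step $0$ is a stall with probability at most $\gamma^{p-1}/(\gamma^p-1)\le1/(\gamma-1)$. Using $\gamma^\beta-1\ge(\gamma-1)2^{\beta-1}$, we find that the total number $Y$ of stalls satisfies
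$$\mathbb E Y\le\frac1{\gamma-1}+\sum_{\beta\ge1}\frac1{\gamma^\beta-1}\le\frac3{\gamma-1}.$$

Let $t^*$ be the first time with $V_{t^*}=k^n$. If $x_0=0$, then $t^*=n+Y$ and $v_t=x_t$, so $X=Y$.

If $x_0\ne0$, then $t^*=n-1+Y$, and $x_0,v_1,\dots,v_{t^*}$ span $k^n$. Suppose that $t>t^*$ and that $v_1,\dots,v_{t-1}$ do not span $k^n$. They then span a hyperplane that avoids $x_0$. This event, the hyperplane and $x_t$ all depend only on $u_0,\dots,u_{t-1}$.

The vector $v_t=x_t-\alpha_tx_0$ lies in the hyperplane for exactly one value of $\alpha_t$. As $\alpha_t$ is a non-zero linear function of $u_t$, this has conditional probability at most $1/\gamma$. The number $Y'$ of such failures thus has expectation at most $1/(\gamma-1)$. Finally $n+X\le t^*+1+Y'$, so $X\le Y+Y'$. ∎

**Theorem 8.** Let $j$ be the least index with $m_j\ge n+X$. Algorithm 1 stops in round $j$ at the latest, and hence with probability one. It returns an SFG that is equivalent to the target and has exactly $n$ registers.

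*Proof.* The rows of $S$ remain independent throughout. An extension only appends a coordinate, and a promotion only adds a row outside their span. Let $R$ be the matrix with rows $C_iA^s$ for $(i,s)\in S$. Its rows are then independent as well, so $|S|\le n$. An accepted hypothesis has at least $n$ registers, and hence exactly $n$.

Suppose that round $j$ reaches line 8. The table is closed, so for all $t\le m_j$,
$$RAv_t=\hat ARv_t,\qquad Cv_t=\hat CRv_t .$$
These $v_t$ span $k^n$. Hence $RA=\hat AR$ and $C=\hat CR$. Since $\hat g_l=Rg_l$, we obtain $\hat x_0=Rx_0$ and
$$\hat Bf_l=R(g_l-Ax_0)=RBf_l,\qquad \hat Df_l=d_l-Cx_0=Df_l .$$
Thus $\hat B=RB$ and $\hat D=D$. On every input stream, induction on $t$ shows that the hypothesis is in state $Rx_t$ when the target is in state $x_t$. The outputs agree, so the hypothesis is accepted. ∎

## 4. Complexity

We bound the cost of Algorithm 1, prove lower bounds for arbitrary and for closed graphs, and then compare with earlier algorithms.

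### 4.1. Upper Bounds

In counting operations, each of the $p+1$ input streams is written once, as far as it is needed, and queries refer to it by name.

**Theorem 9.** Let $j$ be as in Theorem 8. Algorithm 1 makes at most $j$ equivalence queries and at most
$$N(n)+q(m_j-n)$$
membership queries. It can be implemented with $O\big((m_j+1)N(n+1)\big)$ field operations.

*Proof.* There are at most $m_j$ extensions and at most $n$ promotions. By Lemmas 3 and 6, the number of membership queries is at most $pq+qm_j+(p+1)n$, as claimed.

Filling the table by (2) and (3) takes $O(N(n+1))$ operations per extension and $O((p+1)m)$ per promotion. To test closedness and find the coefficients cheaply, we use the shift structure of the table.

*Decompositions.* Let $U\subseteq k^m$ be the span of the rows of $S$. Call $t$ a *pivot* if it is the position of the first non-zero entry of some vector in $U$. There are $\dim U$ pivots, and every $h\in k^m$ has a unique *decomposition*
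$$h=\bar h+\sum_{\tau\in S}c_\tau(h)\,\mathtt{row}(\tau)$$
with $\bar h$ zero at all pivots. The decomposition is linear in $h$ and has $m+|S|\le2m$ entries. We have $h\in U$ exactly when $\bar h=0$.

Let $Zh=(h_2,\dots,h_m,0)$. For $0\le l\le p$, let $w^l\in k^m$ list the coordinates of $w_1,\dots,w_m$ that multiply $g_l$. For $m\ge1$, equation (2) reads
$$\mathtt{row}(\rho')=Z\,\mathtt{row}(\rho)+(\rho v_{m+1})e_m-\sum_{l=0}^p(\rho g_l)w^l. \tag{5}$$
Thus $ZU$ lies in the span of $U$, the frontier rows, $e_m$ and the $w^l$. In particular,
$$\dim(U+ZU)\le\dim U+p+q+2.$$

Call a pivot $t$ an *end* if $t+1$ is not a pivot. If a maximal interval of pivots starts at $t+1\ge2$, then $t$ is a pivot of $U+ZU$ but not of $U$. So there are at most $p+q+3$ such intervals in all, and at most $p+q+3$ ends.

We store the decompositions of the frontier rows, of the $w^l$, and of $e_t$ for each end $t$. These are $O(p+q)$ decompositions. From them, any vector supported on ends and non-pivots can be decomposed in $O((p+q)m)$ operations. This applies to $e_m$, and to $Z\bar h$ for every $h$.

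*Extensions.* The rows of $S$ are already independent, so the pivots do not change. Neither do the coefficients $c_\tau(h)$, which are determined by the entries at the pivots. Each stored $\bar h$ gains one entry, computed in $O(n+1)$ operations. The table was closed before, so only these new entries need to be tested. The cost is $O(N(n+1))$.

*Promotions.* Let $h=\mathtt{row}(\rho)$ with $\bar h\ne0$, and write $c_\tau=c_\tau(h)$. Applying (5) to $\rho$ and to each $\tau\in S$ gives
$$\mathtt{row}(\rho')=\sum_{\tau\in S}c_\tau\,\mathtt{row}(\tau')+Z\bar h+\lambda e_m-\sum_l\mu_lw^l,$$
where $\lambda=\rho v_{m+1}-\sum_\tau c_\tau\,\tau v_{m+1}$ and $\mu_l=\rho g_l-\sum_\tau c_\tau\,\tau g_l$. Each $\tau'$ either lies in $S$, where it contributes to a single coefficient, or is one of the $q$ frontier tests. Hence $\mathtt{row}(\rho')$ can be decomposed with respect to the old $U$ in $O((p+q)m)$ operations.

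The only new pivot is the first non-zero position $t_*$ of $\bar h$. It is also the only possible new end, and the old decomposition of $e_{t_*}$ is trivial. To update a decomposition, clear position $t_*$ using a multiple of $\bar h=h-\sum_\tau c_\tau\mathtt{row}(\tau)$. This takes $O(m)$ operations. A promotion, including the next closedness test, therefore costs $O((p+q)m)$. All promotions together cost $O(m_jN(n))$.

*Hypotheses.* The stored decompositions give $\mathtt{cs}$. All but $q$ of the rows of $\hat A$ and $\hat C$ are unit vectors, and all but one of the $f_l$ are standard basis vectors. A hypothesis is thus built in $O(N(n+1))$ operations. There are at most $m_j+1$ hypotheses. ∎

**Corollary 10.** Let $n\ge1$. With probability at least $1-4/(\gamma-1)$, and with certainty if $p=0$, the following bounds hold, each with $O(nN(n))$ operations.

- **(a)** For $m_j=j$: at most $N(n)$ membership queries and $n$ equivalence queries.
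- **(b)** For $m_j=2^{j-1}$: at most $N(n)+qn$ membership queries and $\lceil\log_2n\rceil+1$ equivalence queries.
- **(c)** For $m_j=-1+\sum_{i=1}^j\lceil i/q\rceil$: at most $N(n)+\sqrt{8qn+1}$ queries in total.

Over any field, schedule (a) with $\Gamma=\{0,1\}$ uses at most $N(n)+4q$ membership queries and $n+4$ equivalence queries in expectation.

*Proof.* By Lemma 7 and Markov's inequality, $X=0$ with the stated probability. In that case $m_j\le2n$ for all three schedules. Theorem 9 gives the operation count, (a) and (b).

For (c), we have $n\ge m_{j-1}+1\ge j(j-1)/(2q)$, and so $(2j-1)^2\le8qn+1$. Also $q(m_j-n)\le q(\lceil j/q\rceil-1)\le j-1$. The total is therefore at most $N(n)+2j-1$.

The last claim follows from $m_j=j=n+X$ and $\mathbb EX\le4$. ∎

### 4.2. Lower Bounds

Over a countable field, a learner could avoid membership queries altogether by proposing every graph in turn. A lower bound must therefore limit the number of equivalence queries or the running time.

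Call a learner *algebraic* if it is a finite program that handles field elements only through finitely many constants, field operations and zero tests, and that makes its random choices from finite sets. Algorithm 1, with any of the schedules above, is algebraic.

The next theorem counts parameters, as Marušić and Worrell (2015) do for weighted tree automata. It holds even for learners that are told $n$.

**Theorem 11.** Let $n\ge1$.

- **(a)** Let $k$ be infinite. For every algebraic learner and every $T$, there is a target of order $n$ on which each run that stops within $T$ steps makes at least $N(n)$ membership queries.
- **(b)** Let $k$ be finite. Suppose that on each target of order $n$, a learner stops within $M$ membership queries and $E$ equivalence queries with probability at least $1/2$. Then $M\ge N(n)-\log_{|k|}(4E)$.

*Proof.* Consider the systems with $x_0=e_1$ and $Ae_b=e_{b+1}$ for $b<n$. They are parametrised by a vector $\theta\in k^{N(n)}$ listing $Ae_n$, $B$, $C$ and $D$.

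Let $H$ have rows $C_1A^a$ for $0\le a<n$. Then $H=(C_1A^{a+b}x_0)_{0\le a,b<n}$. The polynomial $\det H$ in $\theta$ is non-zero, as the choice $C_1=e_n^{\mathsf T}$ shows. Call $\theta$ *regular* if $\det H\ne0$.

The behaviour determines $D$ and all the values $CA^sx_0$ and $CA^sB$. So a regular $\theta$ has order $n$, by Lemma 2 applied to the first output on the zero input. Moreover, $\theta$ is recovered from finitely many of these values by solving
$$Ce_{b+1}=CA^bx_0\quad(b<n),\qquad H(Ae_n)=(C_1A^{a+n}x_0)_{a<n},\qquad HB=(C_1A^aB)_{a<n}. \tag{6}$$
In particular, distinct regular parameters give distinct behaviours.

(a) Runs of at most $T$ steps follow finitely many paths through the program, where a path records all random choices and all outcomes of tests. Fix a path with $M<N(n)$ membership queries that ends in acceptance for some regular $\theta$.

Along this path, the labels of the last hypothesis are fixed rational functions of the $M$ answers. By (6), so are the coordinates of every regular $\theta$ accepted along it. Any $N(n)$ rational functions in $M<N(n)$ variables are algebraically dependent. Hence all these $\theta$ are zeros of one non-zero polynomial.

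Multiply these polynomials over all such paths, and multiply by $\det H$. Since $k$ is infinite, the product is non-zero at some $\theta$, which is the required target.

(b) By Lemma 2, regularity means that $P$ and $Q$ are coprime, where $Q$ is the characteristic polynomial of $A$ and $P/Q=C_1(zI-A)^{-1}x_0$. The pairs $(Ae_n,C_1)$ correspond bijectively to the pairs $(P,Q)$ with $Q$ monic of degree $n$ and $\deg P<n$.

Let $c_d$ count the coprime pairs of this form in degree $d$. Factoring out the monic greatest common divisor gives $|k|^{2n}=\sum_{d\le n}|k|^{n-d}c_d$. Hence $c_n=|k|^{2n}-|k|^{2n-1}$, and at least half of all $\theta$ are regular.

Fix the learner's random choices. A run that stops within the budget is determined by the membership answers and the position of the accepted equivalence query. So the learner succeeds on at most $E|k|^M$ behaviours. Averaging over the random choices gives $E|k|^M\ge|k|^{N(n)}/4$. ∎

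For graphs with many inputs and outputs, randomness cannot be avoided.

**Theorem 12.** Over any field, every deterministic learner makes at least $pq+(p+1)qn$ queries in total on some target of order at most $n$.

*Proof.* Let $W_i$ be the vector space of behaviours in which all outputs except $i$ vanish and
$$y_{t,i}=c_t+\sum_{s=0}^{\min(t,n)}b_su_{t-s},$$
where $b_s\in k^{1\times p}$ and $c_t=0$ for $t\ge n$. Its dimension is $p+(p+1)n$. Each member is computed by a chain of $n$ registers with initial values $c_0,\dots,c_{n-1}$, with the inputs added in along the chain.

Answer every membership query with $0$ and every equivalence query with "no". A membership query on output $i$ imposes one linear condition on $W_i$ and none on the other spaces. A non-zero hypothesis lies in at most one $W_i$, and one linear condition excludes it from that space.

After fewer than $q(p+(p+1)n)$ queries, some $W_i$ still has a non-zero member satisfying all its conditions. All our answers are correct for this target, and the learner has not stopped. ∎

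### 4.3. The Trade-off for Closed Graphs

In this subsection $p=0$ and $q=1$, and $k$ is either $\mathbb R$ or algebraically closed. Algorithm 1 now reads $\sigma_0,\sigma_1,\dots$ in order. A learner might hope to do better by checking its hypotheses at distant indices. We show that a deterministic learner gains nothing in this way.

If $k$ is algebraically closed, let $\mathcal C$ be the set of all rational streams. If $k=\mathbb R$, let $\mathcal C$ consist of the streams $\sigma_t=\sum_{i=1}^La_i\lambda_i^t$ with $L\ge0$, non-zero $a_i$ and distinct positive $\lambda_i$. Such a stream has order $L$ by Lemma 2.

**Lemma 13.** Let $\sigma\in\mathcal C$ have order $L$. Let $r\ge0$, and let $I$ be a set of fewer than $2L+r$ indices. Then infinitely many members of $\mathcal C$ of order at most $L+r$ agree with $\sigma$ on $I$.

*Proof.* Suppose first that $k$ is algebraically closed. Write $\sigma=P_0/Q_0$ in lowest terms, with $Q_0$ monic, and choose $\mu$ with $Q_0(\mu)\ne0$. Consider the streams
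$$\frac PQ+\frac{R}{(z-\mu)^r},\qquad Q\text{ monic of degree }L,\quad\deg P<L,\quad\deg R<r .$$
They have order at most $L+r$, and each entry is a polynomial in the $2L+r$ coefficients of $(P,Q,R)$.

Agreement with $\sigma$ on $I$ is a system of $|I|$ equations, solved by $(P_0,Q_0,0)$. By Krull's height theorem, an irreducible component of the solution set through this point has dimension at least $2L+r-|I|\ge1$. The conditions $\gcd(P,Q)=1$ and $Q(\mu)\ne0$ define a non-empty Zariski-open subset of that component, which is therefore infinite. Its points give distinct streams, by uniqueness of partial fractions.

Now let $k=\mathbb R$. Choose distinct positive $\mu_1,\dots,\mu_r$ different from the $\lambda_i$, and consider the map
$$(\tilde a,\tilde\lambda,b)\longmapsto\Big(\sum_i\tilde a_i\tilde\lambda_i^{\,t}+\sum_sb_s\mu_s^t\Big)_{t\in I}.$$
Up to non-zero factors, the columns of its Jacobian at $(a,\lambda,0)$ are the $2L+r$ functions $\lambda_i^t$, $t\lambda_i^t$ and $\mu_s^t$, evaluated on $I$. A non-trivial linear combination of these functions has fewer than $2L+r$ real zeros, by repeated use of Rolle's theorem (Pólya and Szegő, 1976, Part V). Their evaluation matrix at any $2L+r$ distinct points is thus invertible, and the Jacobian has rank $|I|$.

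By the implicit function theorem, the fibre through $(a,\lambda,0)$ is locally a manifold of positive dimension. Near this point, the $\tilde a_i$ stay non-zero and the $\tilde\lambda_i$ stay in disjoint positive intervals avoiding the $\mu_s$. So distinct nearby parameters give distinct members of $\mathcal C$, of order at most $L+r$. ∎

**Theorem 14.** Consider deterministic learners that stop on every cSFG over $k$.

- **(a)** Let $M:\mathbb N\to\mathbb N$ be strictly increasing, with $M(n)\ge2n$. Define
$$n_1=0,\qquad n_{j+1}=M(n_j)-n_j+1,\qquad E(n)=\max\{j:n_j\le n\}.$$
Suppose that, for every $n$, a learner makes at most $M(n)$ membership queries on targets of order $n$. Then, for every $n$, it makes at least $E(n)$ equivalence queries on some target of order at most $n$. Algorithm 1 with $m_j=M(n_j)-n_j$ meets both bounds for all $n$ simultaneously.
- **(b)** Suppose that, for constants $c,K\ge0$ and every $n$, a learner makes at most $2n+c\sqrt n+K$ queries in total on targets of order $n$. Then $c\ge\sqrt8$, which is the constant attained in Corollary 10(c).

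For example, a budget of $3n$ membership queries requires exactly $\lfloor\log_2(n+1)\rfloor+1$ equivalence queries.

*Proof.* We construct targets $\sigma^1,\sigma^2,\ldots\in\mathcal C$ such that the learner makes at least $j$ equivalence queries on $\sigma^j$. Write $L_j$ for the order of $\sigma^j$, and $M_j$ for the number of membership queries made on it.

Start with $\sigma^1=0$. Given $\sigma^j$, apply Lemma 13 to the set of queried indices, with $r=\max(0,M_j-2L_j+1)$. Among the resulting streams, choose $\sigma^{j+1}$ different from all the finitely many hypotheses proposed on $\sigma^j$.

The run on $\sigma^{j+1}$ repeats the run on $\sigma^j$, except that the last equivalence query is now rejected. At least one more must follow. The construction also gives
$$L_{j+1}\le\max(L_j,\;M_j-L_j+1). \tag{7}$$

(a) The function $M(n)-n$ is non-decreasing and at least $n$. So (7) gives $L_j\le n_j$ by induction, which proves the lower bound.

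For the upper bound, the schedule is strictly increasing because $m_{j+1}\ge n_{j+1}=m_j+1$. If $n_j\le n<n_{j+1}$, then $j$ is the least index with $m_j\ge n$. By Theorem 9, the algorithm makes at most $j=E(n)$ equivalence queries and at most $n+m_j\le M(n)$ membership queries.

(b) Here $M_j+j\le2L_j+c\sqrt{L_j}+K$. In particular, $L_j\to\infty$. Define $\Lambda_1=0$ and
$$\Lambda_{j+1}=\Lambda_j+\max\big(0,\;c\sqrt{\Lambda_j}+K+1-j\big).$$
The right side is increasing in $\Lambda_j$, so (7) gives $L_j\le\Lambda_j$. If one increment were zero, all later ones would be zero, and $L_j$ would be bounded. Therefore, for every $j$,
$$\Lambda_{j+1}-\Lambda_j=c\sqrt{\Lambda_j}+K+1-j. \tag{8}$$

For $j\ge K+1$, this implies $\sqrt{\Lambda_{j+1}}\le\sqrt{\Lambda_j}+c/2$. So $a=\limsup_j\sqrt{\Lambda_j}/j$ is finite. For each $\varepsilon>0$, summing (8) gives
$$\Lambda_j\le\tfrac12\big(c(a+\varepsilon)-1\big)j^2+O(j).$$
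Divide by $j^2$, take the upper limit and let $\varepsilon\to0$. We obtain $2a^2-ca+1\le0$, which has a real solution only if $c^2\ge8$. ∎

### 4.4. Comparison with Earlier Algorithms

For cSFGs, Corollary 10 lowers the $O(n^4)$ and $O(n^3\log n)$ bounds of Piotrovskaya et al. (2024) to $O(n^2)$, and keeps the output minimal under doubling. We do not claim this running time as new. Berlekamp–Massey achieves it, and with the doubling schedule, fast Padé approximation even gives quasi-linear time (Brent, Gustavson and Yun, 1980; see Neiger, Safey El Din and Tran, 2026, for refinements). Our contribution for cSFGs is Theorem 14, which applies to learners that query arbitrary indices.

For open graphs, the method of Ho and Kalman (1966) reads whole matrices $CA^sB$, and needs on the order of $n$ of them in the worst case. It is classical that a selection of their entries, one per parameter, determines a system whose structural indices are known (Bosgra and van der Weiden, 1980). Our hypotheses likewise resemble the observable canonical forms discussed by Guidorzi (1989). Corollary 10(a) shows that finding a suitable structure costs no additional membership queries.

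The closest exact optimality result that we know is that of Camlibel et al. (2024). They assume a controllable and observable system, with known bounds on its order and its lag (the observability index). They identify it from one run of the least possible length $L+(L+1)p+n$, where $L$ is at least the lag. All $q$ outputs are read at each step, which gives at least $pq+(p+2)qn$ values when the lag is $n$. Their model has neither restarts nor equivalence queries, so it differs from ours. By Theorem 12, however, no deterministic method escapes the term $pqn$ even when given both.

Finally, generic projections are a familiar way to compress linear problems (Wiedemann, 1986). In the Loewner framework (Mayo and Antoulas, 2007), a transfer function of known order is recovered from $O(N(n))$ generic tangential samples. These are values of the transfer function, and depend on infinitely many time steps, so they are not available as membership queries. We are not aware of an earlier method that attains the exact count $N(n)$ from single output values, for every system, with unknown order and initial state.

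## 5. Concluding Remarks

We have shown that every signal flow graph can be learned with one membership query per parameter over a large field, and with at most $4q$ more in expectation over any field. This answers the question of Piotrovskaya et al. (2024) about arbitrary SFGs, with a query count that is exactly optimal for algebraic learners over infinite fields. For their original problem, over $\mathbb R$ or an algebraically closed field, the schedules of Algorithm 1 give the optimal deterministic trade-off.

Some questions remain open. Theorem 14 does not cover randomised learners, nor the fields $\mathbb Q$ and $\mathbb F_2$, where our proof of Lemma 13 does not apply. We also do not know whether $N(n)$ queries can be combined with quasi-linear time for open graphs, or whether they suffice when the graph can be run only once.
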